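# How Many Samples Does a Network Need for a Structured Signal? Single-Index Models over an Arbitrary Signal Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a gradient-trained network make the best use of whatever is known about the hidden direction of a Gaussian single-index model? Chen, Wu, Lu, Yang and Wang answered this for two priors. For generative exponent $s$, they obtained $\tilde O(d^{s/2}\vee d)$ samples for a uniform direction, and $\tilde O(k^s)$ for a random $k$-sparse direction with $k=o(\sqrt d)$. We treat every closed class $\Theta$ of directions. Let $m_D(\gamma)$ be the overlap that degree-$D$ polynomials attain when denoising $\sqrt\gamma\,\theta+Z$ over $\Theta$. We show that the sample complexity of reaching squared alignment $\alpha$ is
$$\sup_{\gamma:\ m_D(\gamma)\le\alpha}\ \frac{\gamma}{(m_D(\gamma)+1/\gamma)^{s-1}},$$
up to factors polynomial in $D$ and $\log d$. A gradient-based algorithm for two-layer networks, designed for $\Theta$, attains it in time $d^{O(D)}$ for every signal in $\Theta$. Under label noise, no estimator of degree below $D$ does better. Both earlier rates follow in polynomial time, with fewer logarithms, for worst-case signals and all sparsity levels. We also obtain tight rates for block-sparse, binary and rank-one signals.

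## 1 Introduction

Neural networks learn features from data, and the Gaussian single-index model is a basic setting in which to measure the cost of doing so. One observes $z\sim N(0,I_d)$ and a label $y$ that depends on $z$ only through $\langle\theta^\star,z\rangle$. The task is to recover the unit vector $\theta^\star$.

When nothing is known about $\theta^\star$, the cost is set by the generative exponent $s$ of the link. Statistical query (SQ) and low-degree algorithms need about $d^{s/2}$ samples, and a partial trace estimator attains this [2]. Chen, Wu, Lu, Yang and Wang [1] showed that a two-layer network trained with perturbed weights attains it too, using $O(d^{s/2}\log^{2+s/2}d)$ samples for $s\ge2$. With a second perturbation scheme, they learn a random $k$-sparse signal from $O(k^s\log^{3s}k\,\log d)$ samples when $d^{\Omega(1)}\le k=o(\sqrt d)$. They also prove a nearly matching SQ bound.

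Each of these priors needed its own algorithm and analysis. The two results suggest that exploration should be adapted to the structure of the signal. They do not say how to adapt it, or what rate is possible, for any other structure.

### 1.1 Contributions

We answer both questions for every signal class. Let $N_D(\alpha)$ be the quantity in the abstract, defined precisely in Definition 2.1.

**Theorem 1.1 (Informal).** *Let $\Theta\subset\mathbb S^{d-1}$ be closed, let the link have any generative exponent $s\ge1$, fix $\alpha\in(0,1)$, and let $1\le D\le d$. A gradient-based algorithm trains a two-layer network to squared alignment $\alpha-o(1)$ with any $\theta^\star\in\Theta$. It uses $N_D(\alpha)\,\mathrm{poly}(D,\log d)$ samples and time $d^{O(D)}$. If a constant fraction of the labels is noise, no estimator of degree below $D$ improves on this accuracy with $N_D(\alpha)/\mathrm{poly}(D)$ samples.*

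In more detail:

1. **One algorithm for every class** (Theorem 4.4). We assume no symmetry, convexity or product structure. The link need not be known beyond its exponent and a bound on its strength.
2. **A matching bound for estimation** (Theorem 4.5). It holds at every accuracy level. It remains tight when detection is polynomially easier than estimation, where bounds derived from detection cannot be tight.
3. **Explicit rates in polynomial time** (Theorem 5.1). We obtain $O((d^{s/2}\vee d)\log^2d)$ samples on the sphere, and $O(k^s\log^2 d)$ for every $k$-sparse signal with $k\ge\log d$. For $k$ active blocks of size $b$, the rate is $\min(k^2b,d)^{s/2}\vee kb$. For binary signals with $k\ge\sqrt d$ nonzero entries, it is $k(d/k)^{s-1}$.

### 1.2 Related Works

For unstructured signals, the exponent $s/2$ is reached by smoothing [3], partial traces [2], harmonic estimators [4] and averaged Langevin dynamics [5], after a label transformation where needed. The estimator of [2] has no logarithmic loss on the sphere, and we do not improve on it there. Sparse features are studied under the information exponent in [6]. For $s=1$, Plan, Vershynin and Yudovina [7] handle general classes by projecting a linear estimate.

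The ideas of predicting recovery thresholds from denoising, and of placing a denoiser inside an iteration, come from compressed sensing [8, 9]. The ratio $\gamma/m^{s-1}$ is the one that appears in state evolution for tensor PCA [10]. Our power iteration generalizes the partial trace method [11]. Tensor analogues of the sparse and binary rates appear in [12, 13].

Low-degree bounds for estimation were introduced by Schramm and Wein [14]. Fu and Sohn [15] treat planted hypergraphs and tensor PCA. The closest general result is by Tsirkas, Wang and Zadik [16]. They relate low-degree error to the Franz–Parisi potential in Gaussian additive models whose priors have nonnegative low-order cumulants. Overlap criteria for detection are developed in [17, 18]. Minimax duality between hard priors and algorithms is used for SQ complexity in [19].

## 2 Problem Setup

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $A[B]$ for the contraction of a tensor $B$ with the last indices of $A$. Throughout, $d\ge2$ and $Z\sim N(0,I_d)$. Let $h_j$ be the orthonormal Hermite polynomials. The Hermite tensors $H_j$ satisfy $H_j(z)[w^{\otimes j}]=h_j(\langle w,z\rangle)$ for unit $w$. Unless stated otherwise, constants $C,c>0$ depend only on $s$ and on the number $\beta$ in Assumption 4.2. Time counts real arithmetic operations.

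**Gaussian single-index model.** The signal $\theta^\star$ lies in a known nonempty closed set $\Theta\subset\mathbb S^{d-1}$. Samples are drawn independently from
$$\mathbb P_{\theta^\star}:\qquad z\sim N(0,I_d),\qquad x=\langle\theta^\star,z\rangle,\qquad y\sim p(\cdot\mid x).$$
Under the null law $\mathbb Q$, the variables $z$ and $y$ have the same marginals and are independent.

**Generative exponent.** Put $\zeta_j(y)=\mathbb E[h_j(x)\mid y]$, so that $\mathbb E\zeta_j^2\le1$. The generative exponent $s$ is the least $j\ge1$ with $\zeta_j\ne0$ [2]. Integrating out the part of $z$ orthogonal to $\theta$ gives
$$\mathbb E_{\mathbb P_\theta}[H_j(z)\mid y]=\zeta_j(y)\,\theta^{\otimes j}.\tag{1}$$

**Two-layer networks.** The network is $\sum_l a_lh_s(\langle w_l,z\rangle)$, with unit weights $w_l$. Its loss on a batch of size $n$ is minus its empirical correlation with a transformed label $\mathcal T(y)$. The negative derivatives in $a_l$ and $w_l$ are $u(w_l)$ and $a_l\nabla u(w_l)$, where
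$$u(w)=\frac1n\sum_i\mathcal T(y_i)h_s(\langle w,z_i\rangle).$$
We combine the two derivatives, and record the noise level, by setting
$$g(w)=u(w)w+\frac1s(I-ww^\top)\nabla u(w),\qquad \hat\sigma(w)^2=\frac1{sn^2}\sum_i\mathcal T(y_i)^2h_{s-1}(\langle w,z_i\rangle)^2.$$
With $Y=\frac1n\sum_i\mathcal T(y_i)H_s(z_i)$, we have $u(w)=Y[w^{\otimes s}]$ and $g(w)=Y[w^{\otimes(s-1)}]$.

**Definition 2.1 (Denoising curve).** For a prior $\pi$ on $\Theta$ and $\gamma>0$, let $\theta\sim\pi$ and $X=\sqrt\gamma\,\theta+Z$. Set
$$m_D^\pi(\gamma)=\max_f\frac{\mathbb E\langle f(X),\theta\rangle^2}{\mathbb E\|f(X)\|^2},\qquad m_D(\gamma)=\min_\pi m^\pi_D(\gamma),$$
where $f:\mathbb R^d\to\mathbb R^d$ ranges over nonzero polynomials of degree at most $D$. For $\alpha\in(0,1)$, set
$$N_D(\alpha)=1\vee\sup\Big\{\frac{\gamma}{(m_D(\gamma)+1/\gamma)^{s-1}}\ :\ m_D(\gamma)\le\alpha\Big\}.$$

The minimum exists because $m_D^\pi$ is weakly lower semicontinuous in $\pi$. The choice $f(X)=X$ gives $m_D(\gamma)\ge\gamma/(\gamma+d)$, so $N_D(\alpha)\le(d/(1-\alpha))^s$. The curve $m_D$ does not involve the link.

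## 3 Overview of Techniques

**Gradients as Gaussian observations.** At a neuron with squared alignment $m$, the batch gradient resembles $\sqrt\gamma\,\theta^\star+Z$ with $\gamma\asymp nm^{s-1}$. Denoising it produces a neuron with squared alignment $m_D(\gamma)$. So $\gamma$ keeps doubling as long as $n\gg\gamma/m_D(\gamma)^{s-1}$. The resemblance fails in two directions, and random perturbations repair this.

**Starting without alignment.** The term $1/\gamma$ in the formula comes from a second mechanism. The shortest tensor in the convex hull of $\{\theta^{\otimes r}:\theta\in\Theta\}$ correlates with every member of that set. We use it as the initial network. Multiplicative updates of the second layer, followed by a power iteration, turn it into one weakly aligned neuron. The same tensor is a moment of a prior that is hard to denoise, so this stage costs little more than $N_D$.

**The lower bound.** We simulate each low-degree estimator by a polynomial of one Gaussian observation. The polynomial has the same conditional mean and no larger second moment. Differentiating the likelihood in $\theta$ leaves at least $s-1$ contractions with $\theta$. Each multiplies a suitable squared norm by at most about $m_D(\gamma)+1/\gamma$.

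## 4 Gradient-based Algorithm for a General Signal Class

### 4.1 Training Algorithm

The class enters through an initialization and a family of denoisers.

**Definition 4.1 (Seeds and denoisers).** Let $r$ be a positive multiple of $s$, and let $q\in(0,1]$. A *$q$-seed* of order $r$ and size $L$ is a list of at most $L$ nonzero tensors $R=\sum_{l\le L}a_lw_l^{\otimes r}$ on common unit vectors $w_l$. We require that, for each $\theta\in\Theta$, some $R$ in the list satisfies
$$|\langle R,\theta^{\otimes r}\rangle|\ge q^{r/2}\|R\|.$$
A *denoiser* with overlap $\mu(\gamma)$ and confidence $\delta$ is a randomized map $\mathcal D_\gamma:\mathbb R^d\to\mathbb S^{d-1}$ such that
$$\Pr\big(\langle\mathcal D_\gamma(\sqrt\gamma\,\theta+Z),\theta\rangle^2\ge\mu(\gamma)\big)\ge\delta\quad\text{for all }\theta\in\Theta.$$

The algorithm stores a tensor $R=\sum_la_lw_l^{\otimes j}$ through its second-layer weights $a$, and uses four operations.

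- The contraction $R[Y]$ multiplies each $a_l$ by $u(w_l)$.
- The contraction $R[v]$ multiplies each $a_l$ by $\langle w_l,v\rangle$.
- For $j=s-1$, the vector $Y[R]=\sum_la_lg(w_l)$ is the aggregated gradient.
- For $i\le j$, factor the Gram matrix $(\langle w_l,w_{l'}\rangle^{j-i})_{l,l'}$ as $KK^\top$ with $K\in\mathbb R^{L\times L}$. The *slices of order $i$* are the tensors $\sum_la_lK_{le}w_l^{\otimes i}$, for $e\le L$.

**Algorithm 1.** The inputs are a seed, denoisers for $\gamma=1,2,4,\dots,\Gamma$, a batch size $n$ and a number $M$. Each iteration uses a fresh batch, shared by all branches. Steps 2 and 3 are skipped if $s=1$.

1. For each $R^{(0)}$ in the seed, set $R^{(j)}=R^{(j-1)}[Y]$ for $1\le j<r/s$. Let $\mathcal A$ contain the order-$s$ slices of all $R^{(j)}$, $j\ge0$.
2. For each $T\in\mathcal A$ and each order-$(s-1)$ slice $S^{(0)}$ of $T$, set $S^{(i)}=T[Y[S^{(i-1)}]]$ for $1\le i\le\lceil\log_2(1/q)\rceil$. Let $\mathcal B$ contain all $S^{(i)}$, $i\ge0$.
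3. For each $S\in\mathcal B$, set $U^{(0)}=S$ and $U^{(j)}=U^{(j-1)}[Y[S]]$ for $1\le j\le s-2$. Let $\mathcal C$ contain all $U^{(j)}$, $j\ge0$.
4. Let the pool of neurons $\mathcal W$ consist of the normalized nonzero order-one slices of the tensors in $\mathcal A\cup\mathcal C$.
5. For $\gamma=1,2,4,\dots,\Gamma$:
   - On a fresh batch, select $w\in\mathcal W$ maximizing $|u(w)|$.
   - On another batch, compute $g(w)$ and $\hat\sigma(w)$.
   - Add to $\mathcal W$ a set of $M$ independent neurons
$$\mathcal D_\gamma\Big(\eta\,g(w)+\big(1-\eta^2\hat\sigma(w)^2\big)_+^{1/2}\xi\Big),\qquad\eta\sim\mathrm{Unif}\{-n,\dots,n\},\quad\xi\sim N(0,I_d).$$
6. Select once more on a fresh batch, and output the selected neuron $\hat\theta$.

The method is gradient-based in the broad sense of [1], which allows perturbation, gradient sharing, projection and selection between gradient evaluations. It is not plain SGD.

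### 4.2 Feature Alignment and Statistical Complexity

**Assumption 4.2.** We have $|\mathcal T|\le1$ and $\beta:=\mathbb E[\mathcal T(y)\zeta_s(y)]\ne0$.

This does not restrict the link. Take $\mathcal T(y)=\exp(\omega(\arctan y-2))$ with $\omega\sim\mathrm{Unif}[0,1]$. As a function of $\omega$, the number $\beta$ is the Laplace transform of a nonzero, compactly supported signed measure. It is therefore nonzero almost surely.

We first give the guarantee for a specified seed and denoisers.

**Proposition 4.3.** *Under Assumption 4.2, put $\iota=\log(ndrL\Gamma/(\delta q))$ and $M=\lceil e^{40\iota}\rceil$. Suppose that*
$$n\ge C\max\Big\{\iota^{s+1},\ \iota q^{-s},\ \max_{\gamma=1,2,4,\dots,\Gamma/2}\frac{\gamma}{(\mu(\gamma)\vee q)^{s-1}}\Big\}.\tag{2}$$
*Then for every $\theta^\star\in\Theta$, with probability at least $1-1/d$,*
$$|\langle\hat\theta,\theta^\star\rangle|^s\ge\mu(\Gamma)^{s/2}-C\sqrt{\iota/n}.$$
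*The algorithm uses $O(r+\log(\Gamma/q))$ batches, and $e^{O(\iota)}$ operations and denoiser calls.*

The main theorem says that suitable seeds and denoisers exist for every class.

**Theorem 4.4 (Sample complexity for every class).** *Let Assumption 4.2 hold. For every $\Theta$, $D\ge1$ and $\alpha\in(0,1)$, there are a seed and denoisers, depending only on $(\Theta,s,D,\alpha)$, with the following property. If*
$$n\ge C\,(D\log(nd))^{s+1}\big(N_D(\alpha)+\alpha^{-s}\big),$$
*then for every $\theta^\star\in\Theta$, with probability at least $1-1/d$,*
$$|\langle\hat\theta,\theta^\star\rangle|^s\ge\alpha^{s/2}-C\sqrt{D\log(nd)/n}.$$
*Algorithm 1 uses $O(D+\log(nd))$ batches of size $n$ and time $(nd)^{O(D)}$.*

The sign of $\theta^\star$ may not be identifiable, so we state the converse for the matrix $\theta^\star\theta^{\star\top}$.

**Theorem 4.5 (Low-degree lower bound).** *Suppose that $\mathbb P_\theta\ge c_0\mathbb Q$ as measures, for some $c_0>0$. Suppose that the total sample size satisfies*
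$$1\le n\le e^{-2}2^{-s}c_0\,D^{-4s}N_D(\alpha).$$
*Then there is a prior on $\Theta$ under which*
$$\mathbb E\|F-\theta^\star\theta^{\star\top}\|^2\ge\max\{1-\alpha,\ 1-\alpha^2-3n^{-1/(2s)}\}$$
*for every estimator $F$ that is a polynomial of degree less than $D$ in $(z_1,\dots,z_n)$. The coefficients of $F$ may be arbitrary measurable functions of the labels.*

The hypothesis says that, with probability $c_0$, a label is replaced by an independent copy. Doing this to any link multiplies each $\zeta_j$, $j\ge1$, by $1-c_0$, and so preserves $s$.

The two theorems match in accuracy as well as in sample size. For fixed $\alpha$, Theorem 4.4 gives $\|\alpha\hat\theta\hat\theta^\top-\theta^\star\theta^{\star\top}\|^2\le1-\alpha^2+o(1)$. Thus the network matches constant-degree estimators in polynomial time, and estimators of polylogarithmic degree in quasi-polynomial time.

**Remark 4.6 (Cost of the design).** The seed and denoisers are fixed before any data are seen, and the running time excludes their construction. For finite $\Theta$ they are found by convex programming in size $\mathrm{poly}(|\Theta|,d^D)$. We do not claim that they can be computed efficiently from an arbitrary description of $\Theta$. In the next section they are explicit.

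## 5 Exploiting the Structure: Explicit Rates

For block sparsity, partition the coordinates into $d/b$ known blocks of size $b$. The table gives a rate $\Lambda$ and a denoising scale $\Gamma_0$ for each class. The first two rows are special cases of the third.

| Class $\Theta$ | $\Lambda$ | $\Gamma_0$ |
|---|---|---|
| The sphere | $d^{s/2}\vee d$ | $d$ |
| $k$-sparse, $1\le k\le d$ | $\min(k^2,d)^{s/2}\vee k$ | $k\log d$ |
| At most $k$ active blocks | $\min(k^2b,d)^{s/2}\vee kb$ | $k(b+\log d)$ |
| Entries in $\{0,k^{-1/2}\}$, $\sqrt d\le k=o(d)$ | $k(d/k)^{s-1}$ | $k\log d$ |
| Rank-one $\sqrt d\times\sqrt d$ matrices, $s\ge2$ | $d^{s/2}$ | $d$ |

**Theorem 5.1.** *Consider any class in the table, with $d$ sufficiently large.*

*(a) Let Assumption 4.2 hold and let $C(\Lambda+\log^sd)\log d\le n\le d^{2s}$. With explicit seeds and denoisers, Algorithm 1 uses $O(\log d)$ batches and polynomial time. For every $\theta^\star\in\Theta$, with probability at least $1-1/d$,*
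$$1-|\langle\hat\theta,\theta^\star\rangle|\le C'\big(\Gamma_0/n+\sqrt{(\log d)/n}\big).$$

*(b) For fixed $\alpha$ and $D\le d^{1/4}$, we have $N_D(\alpha)\ge c_\alpha\Lambda/(D\log d)^{2s}$.*

By Theorem 4.5, every row is tight up to logarithms against estimators of polylogarithmic degree.

The second row includes $s=1$ with $k\gg\sqrt d$. There our algorithm attains the rate $\tilde O(k)$ that [1] conjectured for theirs. For $s\ge2$, the third row improves the plain sparse rate $(kb)^s$ by a factor of at least $b^{s/2}$. In the fourth row, the statistic $u(\mathbf 1/\sqrt d)$ already detects the signal from $O((d/k)^s)$ samples, so estimation is harder than detection by a factor $k^2/d$. In the last row, the structure gives no polynomial gain.

## 6 Conclusions and Future Directions

Relative to low-degree estimators, the sample complexity of a structured single-index model is determined by two separate objects: the generative exponent of the link and the denoising curve of the class. One gradient-based scheme attains it for every class.

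Three questions remain. First, our network is very wide, and its running time is a larger polynomial than that of [1]; how much width is needed? Second, can logarithmic-degree estimators be matched in polynomial time for every class, as they are in Section 5? Third, does the formula extend to multi-index models?

## A Notation and Preliminaries

In the appendices we write $\theta$ for $\theta^\star$. Let $f$ be a polynomial of degree at most $k$ in a standard Gaussian vector $Z$, with values in a Euclidean space. We use the following standard facts.

- **(G1) Hypercontractivity** [20]. For $t\ge2$, $\|f\|_{L^t}\le(t-1)^{k/2}\|f\|_{L^2}$.
- **(G2) Hermite expansion.** We have $\mathbb E\|f\|^2=\sum_j\|\mathbb E\nabla^jf\|^2/j!$ and $\mathbb E\|\nabla^jf\|^2\le k^j\,\mathbb E\|f\|^2$.
- **(G3) Integration by parts.** For $f:\mathbb R^d\to\mathbb R^d$, the variable $\langle f,Z\rangle-\operatorname{div}f$ has mean zero and second moment at most $\mathbb E\|f\|^2+\mathbb E\|\nabla f\|^2$.
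- **(G4) Concentration.** If $\Pr(Z\in G)\ge a$, then $\operatorname{dist}(Z,G)\le\sqrt{2\log(1/a)}+\sqrt{2t}$ with probability at least $1-e^{-t}$.

We also use the Rosenthal inequality of [21, Theorem 4.1]. For i.i.d. centered vectors $V_i$ in a Euclidean space and $t\ge2$,
$$\Big\|\sum_{i\le n}V_i\Big\|_{L^t}\le C\big(\sqrt{tn}\,\|V_1\|_{L^2}+t\,n^{1/t}\|V_1\|_{L^t}\big),\tag{3}$$
where $C$ is absolute.

**Lemma A.1 (Batch concentration).** *Let $t\ge2$ and $n\ge t^{s+1}$. Fix a unit vector $w$ and a linear map $B$ from order-$s$ tensors to a Euclidean space. Each of the bounds*
$$\|B(Y-\beta\theta^{\otimes s})\|\le C_0\sqrt{t/n}\,\|B\|,\qquad \hat\sigma(w)\le C_0/\sqrt n$$
*holds with probability at least $1-e^{-t}$. Here $\|B\|$ is the Frobenius norm, and $C_0$ depends only on $s$.*

*Proof.* By (1), $\mathbb EY=\beta\theta^{\otimes s}$. Hermite orthogonality gives $\mathbb E\|BH_s(z)\|^2\le\|B\|^2$. Since $|\mathcal T|\le1$, (G1) bounds the $L^t$ norm of $\mathcal T(y)BH_s(z)$ by $t^{s/2}\|B\|$. Also,
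$$n^{1/2-1/t}\ge t^{(s+1)(1/2-1/t)}\ge c\,t^{(s+1)/2}.$$
So the right side of (3) is at most $C\sqrt{tn}\,\|B\|$, and Markov's inequality gives the first bound.

For the second, apply (3) to $h_{s-1}(\langle w,z_i\rangle)^2-1$, whose $L^t$ norm is at most $Ct^{s-1}$. The average has $L^t$ norm at most $C(1+t^sn^{1/t-1})\le C'$. Apply Markov's inequality again. ∎

## B Proof of Proposition 4.3

We use Lemma A.1 with $t=60\iota$, always conditionally on earlier batches. Write
$$Y=\beta(\theta^{\otimes s}+\Delta),\qquad \tau=C_0|\beta|^{-1}\sqrt{60\iota/n}.$$
Each bound $\|B\Delta\|\le\tau\|B\|$ then fails with probability at most $e^{-60\iota}$. By (2), we may assume
$$\tau\le256^{-s}q^{s/2}.\tag{4}$$

### B.1 The Warm Start

For a nonzero symmetric tensor $R$, put $\rho_i(R)=\|R[\theta^{\otimes i}]\|/\|R\|$. Steps 1–4 are homogeneous and $\rho_i$ is scale invariant, so we ignore nonzero scalar factors.

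**Lemma B.1 (Slicing).** *Some nonzero order-$i$ slice $T$ of $R$ has $\rho_i(T)\ge\rho_i(R)$.*

*Proof.* Expanding the squares and using $KK^\top=(\langle w_l,w_{l'}\rangle^{j-i})$ shows that the slices $T_e$ satisfy
$$\sum_e\|T_e\|^2=\|R\|^2,\qquad\sum_e\langle T_e,\theta^{\otimes i}\rangle^2=\|R[\theta^{\otimes i}]\|^2.$$
The largest ratio of corresponding terms is at least the ratio of the sums. ∎

**Lemma B.2 (Peeling).** *Let $R^{(0)}$ be symmetric of order $\ell J$, with $\rho_{\ell J}(R^{(0)})\ge\lambda^J>0$. For $j\le J-2$, let $R^{(j+1)}=R^{(j)}[\theta^{\otimes\ell}+\Delta_j]$. Suppose that*
$$\|R^{(j)}[\theta^{\otimes\ell i}][\Delta_j]\|\le\tfrac\lambda4\|R^{(j)}[\theta^{\otimes\ell i}]\|\qquad(0\le i<J-j).$$
*Then for some $j\le J-1$, the tensor $R^{(j)}$ is nonzero and $\rho_\ell(R^{(j)})\ge\lambda/2$.*

*Proof.* For $0\le i\le J-j$, put $x^j_i=\lambda^{-i-j}\|R^{(j)}[\theta^{\otimes\ell i}]\|$, and let $A_j=\max_ix_i^j$. The hypothesis gives
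$$|x_i^{j+1}-x^j_{i+1}|\le x^j_i/4.$$
Suppose the conclusion fails. We show by induction that $A_j$ is positive and is attained at an index $i\ge1$. This holds for $j=0$, because $x^0_J\ge x^0_0>0$.

Suppose it holds at $j\le J-2$, with maximizer $i\ge1$. Then $A_{j+1}\ge x^{j+1}_{i-1}\ge\frac34A_j$. Since the conclusion fails, $x^j_1<x^j_0/2$, and hence $x_0^{j+1}<\frac34A_j$. This proves the induction step.

At $j=J-1$ the only indices are $0$ and $1$. So $x_1^{J-1}\ge x_0^{J-1}$, a contradiction. ∎

**Lemma B.3 (Weak alignment).** *Outside $O(r^2+\log(1/q))$ failure events of Lemma A.1, the pool in Step 4 contains a neuron $w$ with $\langle w,\theta\rangle^2\ge q/256$.*

*Proof.* We follow one branch, chosen at each time from $\theta$ and earlier batches.

*Step 1.* Take a seed tensor that is good for $\theta$. The map $\Delta\mapsto A[\Delta]$ has Frobenius norm $\|A\|$. By (4), Lemma B.2 applies with $\ell=s$ and $\lambda=q^{s/2}$. Lemma B.1 then gives $T\in\mathcal A$ with $\rho_s(T)\ge q^{s/2}/2$.

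If $\rho_1(T)\ge\sqrt q/2$, one more use of Lemma B.1 finishes the proof. This always happens when $s=1$. So assume that $\rho_1(T)<\sqrt q/2$, and normalize $\|T\|=1$.

*Step 2.* Write $c_i=\rho_{s-1}(S^{(i)})$ and $c^\star=q^{(s-1)/2}/8$. By Lemma B.1, choose $S^{(0)}$ with
$$c_0\ge\rho_{s-1}(T)\ge\rho_s(T)\ge q^{s/2}/2.$$
Normalize $\|S^{(i)}\|=1$. Then $S^{(i+1)}$ is proportional to $T[\pm c_i\theta+e]$, where $e=\Delta[S^{(i)}]$. The map $\Delta\mapsto A[\Delta[S^{(i)}]]$ has Frobenius norm $\|A\|$, so
$$\|T[e]\|\le\tau,\qquad|\langle T[\theta^{\otimes(s-1)}],e\rangle|\le\tau\rho_{s-1}(T).$$
As long as $\rho_{s-1}(T)\le c_i<c^\star$, it follows that
$$c_{i+1}\ge\frac{c_i\rho_s(T)-\tau\rho_{s-1}(T)}{c_i\rho_1(T)+\tau}\ge\frac{c_i\,q^{s/2}/4}{q^{s/2}/8}=2c_i.$$
Within $\lceil\log_2(1/q)\rceil$ iterations we therefore reach $S\in\mathcal B$ with $\rho_{s-1}(S)\ge c^\star$.

*Step 3.* Normalize $\|S\|=1$. The vector $Y[S]$ is proportional to $\theta\pm\Delta[S]/\rho_{s-1}(S)$. By (4), $\tau/c^\star\le\sqrt q/32$. So Lemma B.2 applies to $U^{(0)}=S$ with $\ell=1$, $J=s-1$ and $\lambda=\sqrt q/8$. Some $U^{(j)}$ has $\rho_1(U^{(j)})\ge\sqrt q/16$, and Lemma B.1 finishes the proof. ∎

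### B.2 Properties of the Gradient Step

**Lemma B.4 (Gaussian form).** *Fix a unit vector $w$ and put $\rho=\langle w,\theta\rangle$. On an enlarged probability space,*
$$g(w)=\beta\rho^{s-1}\theta+\hat\sigma(w)Z+e,$$
*where $Z\sim N(0,I_d)$ is independent of $\hat\sigma(w)$. With probability at least $1-3e^{-60\iota}$, both $\hat\sigma(w)\le C_0/\sqrt n$ and $\|e\|\le C\sqrt{\iota/n}$.*

*Proof.* Let $\Pi$ project onto the span of $w$ and $\theta$. Then
$$(I-\Pi)g(w)=\frac1{\sqrt s\,n}\sum_i\mathcal T(y_i)h_{s-1}(\langle w,z_i\rangle)(I-\Pi)z_i.$$
The vectors $(I-\Pi)z_i$ are independent of all $(y_i,\Pi z_i)$. So this sum equals $\hat\sigma(w)(I-\Pi)Z$ for a standard Gaussian $Z$ independent of all $(y_i,\Pi z_i)$. The remainder is
$$e=\Pi\big(g(w)-\beta\rho^{s-1}\theta\big)-\hat\sigma(w)\Pi Z.$$
Since $\Pi$ has rank at most two, Lemma A.1 and a Gaussian tail bound give the claim. ∎

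A denoiser may have no continuity, so even a small error $e$ needs attention. The next lemma shows that perturbation absorbs it.

**Lemma B.5 (Perturbation).** *Let $\phi:\mathbb R^d\to[0,1]$ be measurable with $\mathbb E\phi(Z)\ge\delta$, and let $|a|\le1/2$. With probability at least $1-e^{-10\iota}$ over $Z$,*
$$\mathbb E_\xi\,\phi\big(v+aZ+\sqrt{1-a^2}\,\xi\big)\ge e^{-35\iota}\quad\text{for all }\|v\|\le2\sqrt\iota.$$

*Proof.* The closed set $G=\{z:\mathbb E_\xi\phi(az+\sqrt{1-a^2}\,\xi)\ge\delta/2\}$ has Gaussian measure at least $\delta/2\ge e^{-\iota}$. By (G4), with the stated probability some $z_0\in G$ has $\|Z-z_0\|\le5.9\sqrt\iota$.

For any $\psi$ with values in $[0,1]$, a change of measure and Cauchy–Schwarz give
$$\mathbb E\psi(\xi+h)\ge e^{-\|h\|^2}(\mathbb E\psi(\xi))^2.$$
Apply this to $\psi(\xi)=\phi(az_0+\sqrt{1-a^2}\,\xi)$ and $h=(v+a(Z-z_0))/\sqrt{1-a^2}$. Here $\mathbb E\psi\ge e^{-\iota}$ and $\|h\|^2\le33\iota$. ∎

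### B.3 From Weak to Strong Alignment

We show by induction that round $\gamma$ adds a neuron with squared alignment at least $\mu(\gamma)$. Put $\mu(1/2)=0$. By Lemma B.3 and the induction hypothesis, the pool at the start of the round contains a neuron with squared alignment at least $\nu=(q/256)\vee\mu(\gamma/2)$.

The pool never has more than $e^{50\iota}$ members. So, outside probability $e^{-10\iota}$, the selection batch satisfies $|u(w)/\beta-\langle w,\theta\rangle^s|\le\tau$ for the whole pool. By (4), the alignment $\rho$ of the selected neuron obeys
$$|\rho|^s\ge\nu^{s/2}-2\tau\ge\nu^{s/2}/2.\tag{5}$$

Let $\eta^\star=\sqrt\gamma/(\beta\rho^{s-1})$, and let $\eta_0$ be $\eta^\star$ rounded toward zero. By (2) and (5), $|\eta_0|\le c\sqrt n$. The constant $c$ is as small as we wish once the constant in (2) is large. By Lemma B.4,
$$\eta_0g(w)=\sqrt\gamma\,\theta+v+aZ,\qquad a=\eta_0\hat\sigma(w),\qquad v=(\eta_0-\eta^\star)\beta\rho^{s-1}\theta+\eta_0e.$$
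Here $a$ is independent of $Z$. On the event of that lemma, $|a|\le1/2$ and $\|v\|\le2\sqrt\iota$.

Condition on $a$ and apply Lemma B.5 to
$$\phi(z)=\Pr\big(\langle\mathcal D_\gamma(\sqrt\gamma\,\theta+z),\theta\rangle^2\ge\mu(\gamma)\big).$$
That lemma is uniform in $v$, so the dependence of $v$ on $Z$ is harmless. Each new neuron draws $\eta=\eta_0$ with probability at least $e^{-2\iota}$. Given the batch, it therefore succeeds with probability at least $e^{-37\iota}$. All $M$ neurons fail with probability at most $\exp(-e^{3\iota})$. This completes the induction.

The final selection gives $|\langle\hat\theta,\theta\rangle|^s\ge\mu(\Gamma)^{s/2}-2\tau$, as in (5). We used $O(r^2+\log(\Gamma/q))$ failure events, each of probability $O(e^{-10\iota})$. Their total probability is at most $1/d$. The counts of batches and operations follow from the description of the algorithm. ∎

## C Proof of the Main Theorem

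**Lemma C.1 (Small overlaps obstruct denoising).** *Let $r\ge2D+2$ be even. Suppose that independent draws from a prior $\pi$ on $\Theta$ satisfy $\mathbb E\langle\theta,\theta'\rangle^r\le q^r$. Then*
$$q^{-s}\le(15D)^s\big(N_D(\alpha)+\alpha^{-s}\big).$$

*Proof.* For $j\le D+1$, we have $\|\mathbb E\theta^{\otimes2j}\|^2=\mathbb E\langle\theta,\theta'\rangle^{2j}\le q^{2j}$. Hence every fixed tensor $A$ satisfies
$$\mathbb E\|A[\theta^{\otimes j}]\|^2\le q^j\|A\|^2.\tag{6}$$
Put $\gamma=1/(9Dq)$. For $f$ of degree at most $D$, Taylor's formula gives
$$f(X)=\sum_{j\le D}\frac{\gamma^{j/2}}{j!}\nabla^jf(Z)[\theta^{\otimes j}].$$
By (6) and (G2), the $j$-th term has $L^2$ norm at most $3^{-j}\|f(Z)\|_{L^2}/j!$. Its inner product with $\theta$ obeys the same bound multiplied by $\sqrt q$. Therefore
$$\|f(X)\|_{L^2}\ge(2-e^{1/3})\|f(Z)\|_{L^2},\qquad\|\langle f(X),\theta\rangle\|_{L^2}\le\sqrt q\,e^{1/3}\|f(Z)\|_{L^2}.$$
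It follows that $m_D(\gamma)\le6q$. If $6q\le\alpha$, this $\gamma$ shows that $N_D(\alpha)\ge(15Dq)^{-s}$. Otherwise $q^{-s}\le(6/\alpha)^s$. ∎

**Lemma C.2 (Seeds).** *Let $r$ be a positive multiple of $2s$, and define $q>0$ by $q^r=\min_\pi\mathbb E\langle\theta,\theta'\rangle^r$. Then $q\ge d^{-1/2}$, and $\Theta$ has a $q$-seed of order $r$ and size at most $d^r+1$.*

*Proof.* Every prior has $\mathbb E\langle\theta,\theta'\rangle^2=\|\mathbb E\theta\theta^\top\|^2\ge1/d$, which gives the first claim. Let $R$ be the point of least norm in the convex hull of $\{\theta^{\otimes r}:\theta\in\Theta\}$. Then $\|R\|^2=q^r$. Optimality gives
$$\langle R,\theta^{\otimes r}\rangle\ge\|R\|^2=q^{r/2}\|R\|\quad\text{for all }\theta\in\Theta.$$
Carathéodory's theorem bounds the number of terms. ∎

**Lemma C.3 (Denoisers).** *For every $\gamma$, there is a denoiser with overlap $m_D(\gamma)$ and confidence $9^{-2D-2}/4$ that can be evaluated in time $d^{O(D)}$.*

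*Proof.* Put $m=m_D(\gamma)$. Fix a basis of the polynomial maps of degree at most $D$. Let $A_\theta$ be the matrix of the quadratic form
$$f\mapsto\mathbb E_Z\big[\langle f(X),\theta\rangle^2-m\|f(X)\|^2\big].$$
For every prior $\pi$, the matrix $\mathbb E_\pi A_\theta$ has a nonnegative eigenvalue. Apply the minimax theorem to the convex hull of $\{A_\theta\}$ and the positive semidefinite matrices of trace one. It gives one such matrix $\Sigma$ with $\langle A_\theta,\Sigma\rangle\ge0$ for all $\theta\in\Theta$.

The denoiser draws the coefficients of $f$ from $N(0,\Sigma)$ and returns $f(X)/\|f(X)\|$. Almost surely $f(X)\ne0$. For fixed $\theta$, the variable
$$W=\langle f(X),\theta\rangle^2-m\|f(X)\|^2$$
is a Gaussian polynomial of degree at most $k=2D+2$, with $\mathbb EW\ge0$. If it is constant, we are done. Otherwise put $W_0=W-\mathbb EW$. Hölder's inequality, (G1) and Cauchy–Schwarz give
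$$3^{-k}\|W_0\|_{L^2}\le\frac{\|W_0\|_{L^2}^3}{\|W_0\|_{L^4}^2}\le\mathbb E|W_0|=2\,\mathbb E(W_0)_+\le2\|W_0\|_{L^2}\Pr(W_0>0)^{1/2}.$$
Hence $\Pr(W\ge0)\ge9^{-k}/4$. ∎

*Proof of Theorem 4.4.* Write $N=N_D(\alpha)$. Let $r$ be the least multiple of $2s$ with $r\ge2D+2$. Use the seed of Lemma C.2 and the denoisers of Lemma C.3.

Let $\Gamma\ge1$ be the least power of two with $m_D(\Gamma)>\alpha$. Every smaller power of two is admissible in Definition 2.1. In particular $\Gamma\le2^sN\le n$, and so $\iota=O(D\log(nd))$.

Consider a power of two $\gamma<\Gamma$. If $\gamma\le1/q$, then $\gamma/q^{s-1}\le q^{-s}$. If $\gamma>1/q$, then $m_D(\gamma)\vee q\ge(m_D(\gamma)+1/\gamma)/2$. In both cases,
$$\frac{\gamma}{(m_D(\gamma)\vee q)^{s-1}}\le q^{-s}+2^{s-1}N.$$
By Lemma C.1, the assumed bound on $n$ implies (2). Proposition 4.3 now gives the theorem. ∎

## D Proof of the Low-Degree Lower Bound

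Write $N=N_D(\alpha)$. The hypothesis forces $N>1$. Choose $\gamma$ such that $m:=m_D(\gamma)\le\alpha$ and $\gamma/(m+1/\gamma)^{s-1}\ge N/2$. Let $\pi$ attain $m_D(\gamma)$. Since $\gamma^s\ge N/2$, we have $\gamma\ge n^{1/s}D^4$. Put
$$\lambda=\sqrt m+\sqrt{D/\gamma},\qquad\kappa^2=\sum_{j=s}^Dj^2\lambda^{2(j-1)}.$$
Then $\lambda\le1+1/D$ and $\lambda^2\le2D(m+1/\gamma)$. Hence $\kappa^2\le e^2D^3\lambda^{2(s-1)}$, and
$$nD\kappa^2/\gamma\le e^22^sD^{s+3}n/N\le c_0.\tag{7}$$

### D.1 A Norm on Polynomials of the Signal

Let $P$ be a polynomial on $\mathbb R^d$ with values in a Euclidean space. There is a unique polynomial $\hat P$, of the same degree, with $\mathbb E_Z\hat P(\sqrt\gamma\,\theta+Z)=P(\theta)$ for all $\theta\in\mathbb R^d$. By (G2),
$$\|P\|_\gamma^2:=\mathbb E\|\hat P(X)\|^2=\sum_j\frac{\gamma^{-j}}{j!}\,\mathbb E_\pi\|\nabla^jP(\theta)\|^2.$$
Comparing terms gives
$$\|P\|_\gamma^2\le\mathbb E_\pi\|P(\theta)\|^2+\gamma^{-1}\|\nabla P\|_\gamma^2.\tag{8}$$

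**Lemma D.1 (Contraction).** *Let $V$ be a tensor-valued polynomial of degree less than $D$. Then the polynomial $\theta\mapsto V(\theta)[\theta]$ has $\|\cdot\|_\gamma$ norm at most $\lambda\|V\|_\gamma$.*

*Proof.* By summing squares over the other indices, we may assume that $V$ takes values in $\mathbb R^d$. Put $f=\hat V$. By (G3), the polynomial associated with $\langle V(\theta),\theta\rangle$ is
$$\gamma^{-1/2}\big(\langle f(X),X\rangle-\operatorname{div}f(X)\big)=\langle f(X),\theta\rangle+\gamma^{-1/2}\big(\langle f(X),Z\rangle-\operatorname{div}f(X)\big).$$
The first term on the right has $L^2$ norm at most $\sqrt m\,\|V\|_\gamma$, by the choice of $\pi$. The second has $L^2$ norm at most $\sqrt{D/\gamma}\,\|V\|_\gamma$, by (G2) and (G3) applied for each fixed $\theta$. ∎

### D.2 Simulating the Estimator

We may assume that $\mathbb E\|F\|^2<\infty$. Since $\mathbb P_\theta\ge c_0\mathbb Q$, this gives $F\in L^2(\mathbb Q^n)$. Define
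$$\Psi(y,z)=\big(\zeta_j(y)H_j(z)\big)_{s\le j\le D},\qquad\Phi(\theta)=(\theta^{\otimes j})_{s\le j\le D}.$$
Under $\mathbb Q$, the vector $\Psi$ has mean zero and covariance at most the identity. Write $\Psi_i=\Psi(y_i,z_i)$. For $S\subset[n]$ and $\theta\in\mathbb R^d$, put
$$P_S(\theta)=\mathbb E_{\mathbb Q^n}\Big[F\otimes\bigotimes_{i\in S}\Psi_i\ \prod_{i\notin S}\big(1+\langle\Psi_i,\Phi(\theta)\rangle\big)\Big].$$

On expanding the product, every term of total Hermite degree at least $D$ vanishes. Thus $\deg P_S<D$, and $P_S=0$ when $|S|\ge D$. Let $P^{(j)}_{S,i}$ be the component of $P_{S\cup\{i\}}$ that uses the $j$-th block of $\Psi_i$. For the same reason, it has degree less than $D-j$.

For unit $\theta$, (1) shows that $P_S(\theta)$ is the mean of $F\otimes\bigotimes_{i\in S}\Psi_i$ when the samples in $S$ follow $\mathbb Q$ and the others follow $\mathbb P_\theta$. In particular, $P_\emptyset(\theta)=\mathbb E[F\mid\theta]$.

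**Lemma D.2 (Simulation).** *We have $\|P_\emptyset\|_\gamma^2\le\mathbb E\|F\|^2$.*

*Proof.* Let $h$ be a vector-valued function of one sample, with mean $\bar h$ under $\mathbb P_\theta$. The noise hypothesis and Bessel's inequality give
$$\mathbb E_{\mathbb P_\theta}\|h\|^2\ge\|\bar h\|^2+c_0\,\mathbb E_{\mathbb Q}\|h-\bar h\|^2\ge\|\bar h\|^2+c_0\|\mathbb E_{\mathbb Q}[h\otimes\Psi]\|^2.$$
Apply this to each sample in turn, then average over $\pi$. The result is
$$\mathbb E\|F\|^2\ge\sum_kc_0^k\,b_k,\qquad b_k=\sum_{|S|=k}\mathbb E_\pi\|P_S(\theta)\|^2.\tag{9}$$

Next, the product rule gives
$$\nabla P_S(\theta)=\sum_{i\notin S}\sum_{j=s}^Dj\,P^{(j)}_{S,i}(\theta)[\theta^{\otimes(j-1)}],$$
where the contraction acts on the indices of $\Psi_i$. Apply Lemma D.1 to each term $j-1$ times, which the degree bound permits. Cauchy–Schwarz then gives
$$\|\nabla P_S\|_\gamma^2\le n\kappa^2\sum_{i\notin S}\|P_{S\cup\{i\}}\|_\gamma^2.$$

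Put $B_k=\sum_{|S|=k}\|P_S\|_\gamma^2$. For $k<D$, each set of size $k+1$ arises as $S\cup\{i\}$ in at most $D$ ways. So (7) and (8) give $B_k\le b_k+c_0B_{k+1}$. Since $B_D=0$, iteration yields $B_0\le\sum_kc_0^kb_k$. Now use (9). ∎

*Proof of Theorem 4.5.* Write $P=P_\emptyset$. Applying the definition of $m$ to each row of $\hat P$ gives
$$\mathbb E\langle F,\theta\theta^\top\rangle=\mathbb E\langle\hat P(X)\theta,\theta\rangle\le\big(\mathbb E\|\hat P(X)\theta\|^2\big)^{1/2}\le\sqrt m\,\|P\|_\gamma.$$
The polynomial $V(\theta)=P(\theta)\theta$ has degree at most $D$. So Lemma D.1 also gives
$$\mathbb E\langle F,\theta\theta^\top\rangle=\mathbb E\langle\hat V(X),\theta\rangle\le\sqrt m\,\lambda\|P\|_\gamma.$$
By Lemma D.2 and completing the square,
$$\mathbb E\|F-\theta\theta^\top\|^2\ge1-m\min(1,\lambda^2).$$
Finally, $m\le\alpha$ and $m\lambda^2\le\alpha^2+3\sqrt{D/\gamma}\le\alpha^2+3n^{-1/(2s)}$. ∎

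## E Proofs of the Explicit Rates

### E.1 Proof of Theorem 5.1(a)

Let $\Gamma$ be the largest power of two below $cn$, for a small constant $c$. All designs below have $r\le2s$ and $\iota=O(\log d)$. We verify (2) for each.

**Large $\gamma$.** For block-sparse signals, let $\tilde\theta$ keep the $k$ blocks of $X/\sqrt\gamma$ of largest norm. This is a nearest block-sparse vector to $X/\sqrt\gamma$, so
$$\|\tilde\theta-\theta\|^2\le2\gamma^{-1/2}\langle Z,\tilde\theta-\theta\rangle.$$
The difference occupies at most $2k$ blocks. Hence, with probability at least $1/2$,
$$\|\tilde\theta-\theta\|^2\le8k\gamma^{-1}\max_B\|Z_B\|^2\le C_1\Gamma_0/\gamma.$$
For $\gamma\ge2C_1\Gamma_0$, we use the normalization of $\tilde\theta$. It has overlap $\mu(\gamma)=1-C_1\Gamma_0/\gamma\ge1/2$. These levels contribute at most $2^{s-1}\Gamma$ to the maximum in (2), which is acceptable for small $c$.

Once (2) is verified, Proposition 4.3 gives the stated error. If $\Gamma<2C_1\Gamma_0$, that error bound is trivial. It remains to give the seeds and to treat $\gamma<2C_1\Gamma_0$.

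**Block-sparse signals.** Put $(k',b')=(k,b)$ if $k^2b\le d$. Otherwise regard all coordinates as one block and put $(k',b')=(1,d)$. In both cases, some block $B$ has $t:=\|\theta_B\|^2\ge1/k'$.

For each block, let $R_B$ be the symmetrization of $\Pi_B^{\otimes s}$, where $\Pi_B$ is the coordinate projection. Then $\langle R_B,\theta^{\otimes2s}\rangle=\|\theta_B\|^{2s}$ and $\|R_B\|\le b'^{\,s/2}$. By polarization, these tensors are combinations of $d^{O(s)}$ rank-one terms. They form a seed of order $2s$ with
$$q=1/(k'\sqrt{b'})=\min(k^2b,d)^{-1/2}.$$

The denoiser picks a uniform block and returns $X_B/\|X_B\|$. For the heavy block, with probability at least $1/4$, both
$$\langle X_B,\theta\rangle\ge\sqrt\gamma\,t\quad\text{and}\quad\|X_B\|^2\le4(\gamma t+b').$$
So we may take $\delta=1/(4d)$ and $\mu(\gamma)=\frac18\min(1/k',\gamma q^2)$.

For $s\ge2$, separating the cases $\gamma\le1/q$ and $\gamma>1/q$ gives
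$$\frac\gamma{(\mu(\gamma)\vee q)^{s-1}}\le C\big(q^{-s}+\Gamma_0k'^{\,s-1}\big)\le C\Lambda\log d.$$
For $s=1$, the ratio is $\gamma\le C\Gamma_0\le C\Lambda\log d$. This verifies (2).

The choices $(k,b)=(1,d)$ and $b=1$ give the first two rows of the table. The design for the sphere also covers rank-one matrices.

**Binary signals.** The tensor $(\mathbf 1/\sqrt d)^{\otimes s}$ is a seed with $q=k/d$. Since $k\ge\sqrt d$, we have $q^{-s}\le\Lambda$. For large $\gamma$, use the denoiser above with $b=1$. For $\gamma<2C_1\Gamma_0$, take any denoiser and set $\mu(\gamma)=0$. Then $\gamma/q^{s-1}\le C\Lambda\log d$, which verifies (2). ∎

### E.2 Proof of Theorem 5.1(b)

**Lemma E.1 (Independent blocks).** *Suppose that under $\pi$, the vector $\theta$ is supported on $K$ disjoint sets of coordinates, on which its parts are independent and have squared norm $1/K$. If $\gamma,D\le d$, then*
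$$m_D^\pi(\gamma)\le2\,\mathbb E\|\mathbb E[\theta\mid X]\|^2+C(D\log d)/K.$$

*Proof.* Put $W=\|\mathbb E[\theta\mid X]\|^2\le1$. The posterior covariance is block diagonal, with operator norm at most $1/K$. Hence
$$\mathbb E\langle f(X),\theta\rangle^2\le\mathbb E\big[(W+1/K)\|f(X)\|^2\big].$$
The variable $KW$ is a sum of independent variables in $[0,1]$. So $\mathbb Ee^{KW}\le e^{2K\mathbb EW}$, and $\Pr(W>2\mathbb EW+t/K)\le e^{-t}$. It follows that
$$\mathbb E\langle f(X),\theta\rangle^2\le\Big(2\mathbb EW+\frac{t+1}K\Big)\mathbb E\|f(X)\|^2+e^{-t/2}\big(\mathbb E\|f(X)\|^4\big)^{1/2}.$$

By Taylor's formula and (G2), shifting the Gaussian mean by at most $2\sqrt d$ changes the $L^2$ norm of $f$ by a factor at most $e(2d)^D$. Together with (G1) for each fixed $\theta$, this gives
$$(\mathbb E\|f(X)\|^4)^{1/2}\le d^{CD}\,\mathbb E\|f(X)\|^2.$$
Take $t=C'D\log d$. ∎

In the rest of the proof, $r=2D+2$. Since $N_D(\alpha)\ge1$, Lemma C.1 gives $N_D(\alpha)\ge c_\alpha(Dq)^{-s}$.

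**Block-sparse signals.** Form $k$ groups of $h=\lfloor d/(kb)\rfloor$ blocks. In each group, choose one block uniformly and fill it with independent signs times $(kb)^{-1/2}$. Two independent signals share $J\sim\mathrm{Bin}(k,1/h)$ blocks. Khintchine's inequality and the bound $\|J\|_{L^{r/2}}\le\mathbb EJ+r$ give
$$\|\langle\theta,\theta'\rangle\|_{L^r}\le\sqrt{\frac{r(2k^2b/d+r)}{k^2b}}\le\frac{CD}{\sqrt{\min(k^2b,d)}}.$$
So $N_D(\alpha)\ge c_\alpha D^{-2s}\min(k^2b,d)^{s/2}$. This suffices for $s\ge2$, because $\min(k^2b,d)\ge kb$.

For $s=1$, place independent signs on a fixed support of $k$ blocks, and put $K=kb$. Take $\gamma=\alpha K/8$. The inequality $|\tanh t|\le|t|$ gives $\mathbb EW\le(\gamma/K)(1+\gamma/K)\le\alpha/4$. By Lemma E.1, $N_D(\alpha)\ge\alpha K/8$ whenever $K\ge C\alpha^{-1}D\log d$. Otherwise the claim follows from $N_D(\alpha)\ge1$.

**Binary signals.** Form $k$ groups of $h=\lfloor d/k\rfloor$ coordinates, and choose one coordinate uniformly in each. Take $\gamma=k$. Then $\mathbb EW$ is the mean posterior probability of a chosen coordinate, so
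$$\mathbb EW=\mathbb E\frac{e^{1+Z_1}}{e^{1+Z_1}+\sum_{j=2}^he^{Z_j}}\le\frac eh\le\frac{6k}d.$$
Lemma E.1 gives $m_D(k)\le12k/d+C(D\log d)/k$, which is at most $\alpha$ for large $d$. Since $1/k\le k/d$,
$$N_D(\alpha)\ge\frac{k\,(d/k)^{s-1}}{(CD\log d)^{s-1}}.$$

**Rank-one matrices.** Let $\theta=vw^\top$, with $v$ and $w$ independent and uniform on the unit sphere of $\mathbb R^{\sqrt d}$. Then
$$\|\langle\theta,\theta'\rangle\|_{L^r}=\|\langle v,v'\rangle\|_{L^r}^2\le r/\sqrt d.$$
Lemma C.1 gives $N_D(\alpha)\ge c_\alpha D^{-2s}d^{s/2}$. ∎
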